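\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sx}{{\sf x}}

\begin{document}

\title{A Short Proof of Optimality for Distributed Medium Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ queues with independent Bernoulli arrivals share a slotted
wireless channel, and that a graph $G$ specifies which pairs of them
interfere. Shah, Shin and Tetali designed a randomized medium access
algorithm in which nodes exchange no messages and learn the weights of their
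neighbors by listening. They proved that it makes the network positive
recurrent for every $G$ and all arrival rates strictly inside the capacity
region.

We give a short, self-contained proof of this theorem, for the same
algorithm. A balance of flows across cuts shows that the schedule has nearly
maximum weight on time average, even when the small weights fluctuate
quickly. As a result, the proof needs no stationary distribution of
schedules, no mixing time, and no guarantee that the nodes learn anything.
It also shows that the algorithm stays optimal if the learning is removed and
a node with queue size $Q$ simply uses the weight $\max\{1,\log Q\}$.
\end{abstract}

\section{Introduction}\label{sec:model}

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$, and write $\cN(i)$ for the set
of neighbors of $i$. Each node holds a queue of packets. In slot
$\tau=0,1,\dots$ a set $a(\tau)\subseteq V$ of nodes attempts to transmit,
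and an attempt \emph{succeeds} if no neighbor attempts in the same slot. The
set $\sigma(\tau)$ of successful nodes, called the \emph{schedule}, thus
belongs to the family $\cI(G)$ of independent sets. We identify sets with
their indicator vectors. The queue sizes obey
\[
 Q_i(\tau+1)=Q_i(\tau)-\sigma_i(\tau)\mathbf{1}_{\{Q_i(\tau)>0\}}+\xi_i(\tau),
\]
where the arrivals $\xi_i(\tau)$ are independent Bernoulli variables with
means $\lambda_i$.

A \emph{medium access algorithm} is a rule for choosing $a(\tau)$. Under any
rule the average service rates are a convex combination of independent sets.
The most one can ask for is therefore stability throughout the capacity region
\[
 \Lambda=\{\lambda\in\Rp^n:\ \lambda<s\text{ componentwise, for some }
 s\in\operatorname{conv}\cI(G)\}.
\]

\begin{definition}[Optimal]
An algorithm is \emph{optimal} if, whenever $\lambda\in\Lambda$, the Markov
chain describing the network almost surely enters a closed communicating
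class, and is positive recurrent and aperiodic on that class.
\end{definition}

This is the notion used in \cite{SST}, with the restriction to a recurrent
class made explicit.

\subsection{Prior Work}

Tassiulas and Ephremides \cite{TE} showed that a central scheduler stabilizes
the network by serving an independent set of maximum weight. Among
distributed rules, polynomial back-off was proved stable for complete graphs
by H{\aa}stad, Leighton and Rogoff \cite{HLR}, and for bipartite matching
constraints by Goldberg and MacKenzie \cite{GM}.

For general graphs, Jiang and Walrand \cite{JW} and Rajagopalan, Shah and
Shin \cite{RSS,SS} introduced carrier sensing algorithms whose schedules
imitate a Gibbs distribution on $\cI(G)$. The analysis in \cite{RSS,SS} needs
every weight to change slowly compared with the mixing time of the schedule.
To ensure this, all weights are kept above a floor that depends on the
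longest queue in the network. Ghaderi and Srikant \cite{GS} treated faster
growing weight functions. They too use such a floor, and remark that it may
be unnecessary in practice.

Shah, Shin and Tetali \cite{SST} (see also \cite{SSTfocs}) allowed collisions
and obtained a floor without messages. In their algorithm a node estimates
the weight of each neighbor from the lengths of that neighbor's
transmissions. Their proof approximates the stationary law of the schedule by
the Markov chain tree theorem, bounds its mixing time by Cheeger's
inequality, and compares the true dynamics with dynamics at frozen weights.
To justify the comparison, it shows by martingale arguments that the
estimates catch up with the weights, and then propagates a lower bound on the
weights along paths of $G$. We know of no earlier proof of their theorem by a
different route.

\subsection{Our Contribution}

We prove the theorem of \cite{SST}, with the algorithm unchanged and for
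every graph, without any of the steps just listed. They are all replaced by
Lemma~\ref{lem:schedule}, whose proof takes about a page. It says that if the
logarithms of the weights stay within $\delta$ of fixed numbers during a long
window, then the average schedule is within $O(\delta)$ of maximum weight.
Inside this band the weights may move at any speed, and may depend on the
past schedules. No floor is then needed, so we only have to show that the
estimates do not stay too large.

Several ingredients come from earlier work. From \cite{SST} we keep two of
the three terms of the Lyapunov function, the use of a long state-dependent
window, and the idea of forcing a counter update by a fixed pattern of
attempts. The passage from maximum weight to negative drift goes back to
\cite{TE}. It is known that stationary distributions are stable under
multiplicative changes of the transition probabilities \cite{OC,SV}, and
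\cite{SST} uses this at frozen weights. Lemma~\ref{lem:schedule} applies the
same principle to the occupation times of the actual process. Its proof uses
the classical balance of flows across a cut \cite{Kelly}, and ends with the
Gibbs variational bound, as in \cite{RSS,SST}, in the form of Jensen's
inequality. Apart from textbook facts about Markov chains, everything we use
is proved below.

\subsection{Organization}

Section~\ref{sec:algo} recalls the algorithm and states the theorem, and
Section~\ref{sec:overview} outlines the argument. After the preliminaries of
Section~\ref{sec:prelim}, Section~\ref{sec:proof} derives the theorem from
two lemmas. These are proved in Sections~\ref{sec:queues}
and~\ref{sec:counters}. Section~\ref{sec:discussion} treats the algorithm
without learning.

\section{Algorithm and Its Optimality}\label{sec:algo}

We describe the algorithm of \cite{SST}. Node $i$ has a weight
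$W_i(\tau)\ge1$. In slot $\tau$ it tosses its own coin and, whether or not
its queue is empty, attempts with probability
\begin{enumerate}
\item $1-1/W_i(\tau)$, if $i\in\sigma(\tau-1)$;
\item $1/2$, if $i\notin\sigma(\tau-1)$ and no neighbor of $i$ is in
$a(\tau-1)$;
\item $0$, in the remaining case.
\end{enumerate}
Put $\ell(x)=\log\log\max\{x,e\}$ and $g(x)=\exp(\ell(x)^4)$. The weight is
the largest of $1$, $\log Q_i(\tau)$ and the numbers
$\exp\sqrt{\log g(A^i_j(\tau))}$ for $j\in\cN(i)$. Equivalently,
\begin{equation}\label{eq:weight}
 \log W_i(\tau)=\max\Big\{\ell(Q_i(\tau)),\
 \max_{j\in\cN(i)}\ell(A^i_j(\tau))^2\Big\}.
\end{equation}
Here $A^i_j$ and $B^i_j$ are counters that $i$ keeps for its neighbor $j$.
The algorithm starts them at zero, and they evolve as follows.
\begin{itemize}
\item If $j\in a(\tau-1)$, then $B^i_j(\tau)=B^i_j(\tau-1)+1$. If not,
$B^i_j(\tau)=0$.
\item If $j\notin a(\tau-1)$ and $B^i_j(\tau-1)\ge2$, then $A^i_j$ is
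\emph{updated} at time $\tau$. It goes up by one if
$B^i_j(\tau-1)\ge g(A^i_j(\tau-1))$, and down by one otherwise. At all other
times it keeps its value.
\end{itemize}
The network Markov chain is $X(\tau)=(Q(\tau),a(\tau),A(\tau),B(\tau))$. As
states we allow all such tuples with nonnegative integer queues and counters.

\begin{theorem}[Shah, Shin and Tetali]\label{thm:main}
For every graph $G$, this algorithm is optimal. More precisely, let
$\lambda\in\Lambda$.
\begin{enumerate}
\item[(i)] From any initial state, $X$ almost surely enters a closed
communicating class. Every such class is positive recurrent and aperiodic.
\item[(ii)] If the counters start at zero, and the queues with $\lambda_i=0$
(if any) start empty, then only one such class can be reached.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}: An Overview}\label{sec:overview}

We show that a Lyapunov function decreases over a window of $T$ slots. The
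size $m$ of the initial state is measured on the scale of $\log W$, and $T$
is chosen so that $\ell(T)\approx m^{1/3}$. This choice meets two needs.

\paragraph{Queues.} Since $\ell(T)^2\ll m$, counters of size up to $T^2$
affect \eqref{eq:weight} by only $o(m)$, and so does the motion of the queues
during the window. If no counter is larger than that, the schedule is on
average within $o(m)$ of maximum weight. The queue term of the Lyapunov
function then falls by order $mT$.

\paragraph{Counters.} Since $\ell(T)^4\gg m$, a counter $A^i_j$ above
$\sqrt T$ can go up only after a transmission much longer than $e^{O(m)}$,
which is very unlikely. Hence the counter terms grow by at most $O(T)$ in
expectation. If some counter exceeds $T^2$, they fall by order at least
$T^2$, which outweighs any growth of the queue term.

\section{Preliminaries: Basic Moves and Positive Recurrence}\label{sec:prelim}

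\subsection{Basic Moves}\label{sec:moves}

The history before slot $\tau$ determines $W(\tau)$, and given that history
the nodes act independently. Deterministic bounds on the probabilities of
their actions can therefore be multiplied over nodes and over slots. Call a
node \emph{silent} if it does not attempt, and a slot silent if all nodes
are. We use three properties.
\begin{itemize}
\item[(P1)] Node $i$ is silent in slot $\tau$ with probability $1/W_i(\tau)$
if it has just succeeded, and with probability at least $1/2$ otherwise.
\item[(P2)] A successful node that attempts in the next slot succeeds again,
because rule 3 silences its neighbors.
\item[(P3)] We have $g(12)<2<g(13)$, so an update from a value at most $12$
goes up. In particular, once $A^i_j\ge3$, this stays true forever and forces
$W_i\ge\theta:=\exp(\ell(3)^2)>1$.
\end{itemize}
A \emph{solo} of $j$ consists of three slots with attempt sets
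$\{j\},\{j\},\emptyset$, directly after a silent slot. It has positive
probability as long as $W_j>1$. Immediately after it, each $A^i_j$ with
$i\in\cN(j)$ is updated using $B^i_j=2$. Thus $A^i_j$ goes up if it was at
most $12$, and down otherwise.

\subsection{Positive Recurrence and the Lyapunov--Foster Criterion}

The following criterion is standard (see \cite{FK}). We recall its proof
because our chain is not irreducible.

\begin{theorem}\label{thm:foster}
Let $X$ be a Markov chain on a countable set, in which each state has
finitely many successors. Suppose that there are a finite set $K$, a function
$L\ge0$ and positive integers $T(\sx)$ with
\begin{equation}\label{eq:drift}
 \E\big[L(X(T(\sx)))\mid X(0)=\sx\big]\le L(\sx)-T(\sx)
 \qquad\text{for all }\sx\notin K.
\end{equation}
Then from any state $X$ almost surely enters a closed communicating class,
and every such class is positive recurrent.
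\end{theorem}

\begin{proof}
Let $\tau_0=0$ and $\tau_{k+1}=\tau_k+T(X(\tau_k))$. The sequence
$L(X(\tau_k))+\tau_k$, stopped when $X(\tau_k)\in K$, is a nonnegative
supermartingale. So the mean time to hit $K$ from $\sx$ is at most $L(\sx)$.
Conditioning on the first step shows that mean return times to $K$ are finite
too. Hence some state of $K$ is visited infinitely often. Almost surely this
state is recurrent, so its class is closed. Finally, every closed class meets
$K$, and an irreducible chain with finite mean return times to a finite set
is positive recurrent \cite[Chapter I]{Asm}.
\end{proof}

\subsection{Notations}

Constants in $O(\cdot)$, and the meaning of ``large'', depend only on $G$ and
$\lambda$. For $w\in\Rp^n$ and $y\subseteq V$ we write
\[
 w(y)=\sum_{i\in y}w_i,\qquad w_{\max}=\max_iw_i,\qquad
 w^*=\max_{y\in\cI(G)}w(y)\ \ge w_{\max}.
\]
Since $\lambda\in\Lambda$, we can fix $\varepsilon\in(0,1)$ with
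$\lambda\le(1-\varepsilon)s$ for some $s\in\operatorname{conv}\cI(G)$. Then
all $\lambda_i<1$, and
\begin{equation}\label{eq:slack}
 \lambda\cdot w-w^*\le-\varepsilon w^*\le-\varepsilon w_{\max}
 \qquad\text{for all }w\in\Rp^n.
\end{equation}
Also, for $x,y\ge0$ the inequality $x+y\le\max\{x,y,e\}^2$ gives
\begin{equation}\label{eq:ell}
 \ell(x+y)\le\max\{\ell(x),\ell(y)\}+1.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For a state $\sx=(Q,a,A,B)$ define
\[
 L(\sx)=\sum_iF(Q_i)+\sum_i\sum_{j\in\cN(i)}\big((A^i_j)^2+B^i_j\big),
 \qquad F(q)=\int_0^q\ell(x)\,dx.
\]
Start the chain at $\sx$. Let $Z$ be the largest of the counters
$A^i_j,B^i_j$ in $\sx$, or $0$ if $G$ has no edges, and set
\[
 w_i=\ell(Q_i),\quad m=\max\{w_{\max},\ell(Z)^2\},\quad
 T=\big\lceil\exp\exp(m^{1/3})\big\rceil,\quad
 \delta=\big(\ell(Z+T+1)+1\big)^2.
\]
Only finitely many states have $m$ below a given bound, so it suffices to
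check \eqref{eq:drift} for large $m$. For such $m$ and any fixed constant
$c$, the choice of $T$ and \eqref{eq:ell} give
\begin{equation}\label{eq:sizes}
 T\ge e^{cm},\qquad \ell(Z+T+1)\le\sqrt m+1,\qquad 1\le\delta\le2m.
\end{equation}
Again by \eqref{eq:ell},
\begin{equation}\label{eq:near}
 |\ell(q)-w_i|\le\delta\qquad\text{whenever $q\ge0$ and }|q-Q_i|\le T+1.
\end{equation}
The queues and the counters $A^i_j$ move by at most one per slot. So
\eqref{eq:weight} shows that, on every sample path,
\begin{equation}\label{eq:band}
 |\log W_i(\tau)-w_i|\le\delta\qquad\text{for all $i$ and all }\tau\le T+1.
\end{equation}

\paragraph{Two lemmas.} We bound the two parts of $L$ separately.

\begin{lemma}\label{lem:queues}
For large $m$,
\[
 \E\sum_i\big[F(Q_i(T))-F(Q_i)\big]\le-\varepsilon w_{\max}T+O(\delta T).
\]
\end{lemma}

\begin{lemma}\label{lem:counters}
For large $m$, all $i$ and all $j\in\cN(i)$,
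\[
 \E\big[A^i_j(T)^2\big]\le(A^i_j)^2-A^i_j+T+1
 \qquad\text{and}\qquad
 \E\big[B^i_j(T)\big]\le\tfrac12B^i_j+T.
\]
\end{lemma}

\paragraph{Concluding \eqref{eq:drift}.} Adding these bounds gives, for a
constant $C$,
\[
 \E[L(X(T))]-L(\sx)\le(C\delta-\varepsilon w_{\max})T-Z/2.
\]
If $Z>T^2$, the right side is at most $(2Cm-T/2)T\le-T$. If $Z\le T^2$, then
$\ell(Z)^2\le\delta=O(m^{2/3})$. This forces $w_{\max}=m$, and the right side
is at most $(O(m^{2/3})-\varepsilon m)T\le-T$. So Theorem~\ref{thm:foster}
applies.

\paragraph{Aperiodicity.} From any state, two silent slots lead to a state
with $a=\emptyset$ and $B=0$. A further silent slot without arrivals leaves
that state unchanged. Every closed class therefore contains a state with a
loop. This proves (i).

\paragraph{Uniqueness of the class.} Under the hypothesis of (ii), the
counter $A^i_j$ depends only on the attempts of $j$, so we may call it $A_j$.
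In a component of $G$ without arrivals, all weights stay at $1$, no node
attempts twice in a row, and all $A_j$ stay at $0$.

From any reachable state, the following sequence has positive probability. In
each component with arrivals, pick $j$ with $\lambda_j>0$ and let its queue
grow during silent slots. When the queue is long enough to keep $W_j>1$
throughout, use solos of $j$ to bring $A_j$ to $12$. By (P3) the neighbors of
$j$ can now perform solos, and so on through the component, until all its
counters $A_k$ equal $12$. Then, with no arrivals, empty all queues by single
attempts separated by silent slots, which cause no updates. Finish with two
silent slots. The final state does not depend on where we began, so it lies
in every reachable closed class. This proves (ii).\qed

\section{Proof of Lemma \ref{lem:queues}: The Queues}\label{sec:queues}

The main step is the following property of the three access rules. It does
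not depend on how the weights are computed from the history.

\begin{lemma}\label{lem:schedule}
Let $w\in\Rp^n$ and $\delta\ge1$, and let $T\ge e^{w^*}$ be an integer. If
\eqref{eq:band} holds on every sample path, then
\[
 \frac1T\sum_{\tau=0}^{T-1}\E\big[w(\sigma(\tau))\big]\ge w^*-O(\delta).
\]
\end{lemma}

\paragraph{Concluding Lemma \ref{lem:queues}.} By \eqref{eq:near},
\[
 F(Q_i(T))-F(Q_i)\le w_i\,(Q_i(T)-Q_i)+\delta T.
\]
If queue $i$ is empty at some time $\tau<T$, then \eqref{eq:near} with $q=0$
gives $w_i\le\delta$. So for every $\tau<T$, whether or not the queue is
empty,
\[
 w_i\,(Q_i(\tau+1)-Q_i(\tau))\le w_i\,(\xi_i(\tau)-\sigma_i(\tau))+\delta.
\]
Summing over $\tau$ and $i$ yields
\[
 \E\sum_i\big[F(Q_i(T))-F(Q_i)\big]
 \le T\,\lambda\cdot w-\sum_{\tau<T}\E\big[w(\sigma(\tau))\big]+2n\delta T.
\]
Since $T\ge e^{nm}\ge e^{w^*}$, Lemma~\ref{lem:schedule} and \eqref{eq:slack}
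complete the proof.\qed

\subsection{Proof of Lemma \ref{lem:schedule}}

Call node $i$ \emph{heavy} if $w_i\ge2\delta$, and \emph{light} otherwise. Up
to time $T+1$, heavy nodes have $W_i\ge e^\delta>2$ and light nodes have
$W_i\le e^{3\delta}$. Let $\Omega$ be the family of independent sets of heavy
nodes, and let $N=|\Omega|\le2^n$. Let $Y(\tau)\in\Omega$ be the set of heavy
nodes in $\sigma(\tau)$. Put $R=e^{6n\delta}$.

\paragraph{Two-step transitions.} We claim that for $y,z\in\Omega$ and
$\tau<T$, on the event $Y(\tau)=y$,
\begin{equation}\label{eq:twostep}
 R^{-1}e^{-w(y\setminus z)}\le\Pr\big(Y(\tau+2)=z\mid X(\tau)\big)
 \le R\,e^{-w(y\setminus z)}.
\end{equation}

For the lower bound, prescribe $a(\tau+1)=y\cap z$ and $a(\tau+2)=z$. In the
first slot, each $i\in y\setminus z$ stops with probability at least
$e^{-w_i-\delta}$, and each successful light node stops with probability at
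least $e^{-3\delta}$. Every other prescribed action has probability at least
$1/2\ge e^{-3\delta}$. Indeed, the nodes of $y\cap z$ are heavy and follow
rule 1 in both slots. The nodes of $z\setminus y$ have no neighbor in
$y\cap z$, so they follow rule 2 in the second slot. The remaining actions
are silences of nodes that have not just succeeded. Multiplying the $2n$
bounds gives the first inequality.

For the upper bound, (P2) shows that each $i\in y\setminus z$ must stop under
rule 1 in one of the two slots. There are at most $2^n$ ways to assign a slot
to each of these nodes. Each assignment has probability at most
$\prod_{i\in y\setminus z}e^{\delta-w_i}$, and $2^ne^{n\delta}\le R$. This
proves \eqref{eq:twostep}.

\paragraph{Flows across cuts.} Define
\[
 \mu(y)=\sum_{\tau<T}\Pr(Y(\tau)=y),\qquad
 \phi(y,z)=\sum_{\tau<T}\Pr\big(Y(\tau)=y,\ Y(\tau+2)=z\big),
\]
and let $u(y)=\mu(y)e^{-w(y)}$. By \eqref{eq:twostep},
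\begin{equation}\label{eq:flow}
 R^{-1}u(y)\,e^{w(y\cap z)}\le\phi(y,z)\le R\,u(y)\,e^{w(y\cap z)}.
\end{equation}
The point is that the factor $e^{w(y\cap z)}$ is symmetric in $y$ and $z$.
Moreover, the net flow out of any $S\subseteq\Omega$ is a telescoping sum:
\begin{equation}\label{eq:balance}
 \sum_{y\in S,\,z\notin S}\big(\phi(y,z)-\phi(z,y)\big)
 =\sum_{\tau<T}\big(\Pr(Y(\tau)\in S)-\Pr(Y(\tau+2)\in S)\big)\le2.
\end{equation}
Order $\Omega$ so that the values of $u$ are $u_1\ge\dots\ge u_N$. For
$1\le k<N$, let $S$ consist of the first $k$ elements, and put
$\gamma=\sum_{y\in S,\,z\notin S}e^{w(y\cap z)}\ge1$. Then \eqref{eq:flow}
and \eqref{eq:balance} give
\[
 R^{-1}u_k\,\gamma\le R\,u_{k+1}\,\gamma+2 .
\]
Hence $u_k\le R^2u_{k+1}+2R$. As $2R+1\le R^2$, this implies
$u_k+1\le R^2(u_{k+1}+1)$, and therefore $u_1\le R^{2N}(u_N+1)$.

\paragraph{Completing the proof.} Let $v=\max_{y\in\Omega}w(y)$. Evaluating
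$u$ at a maximizer shows that $u_N\le Te^{-v}$. Also $1\le Te^{-v}$, because
$T\ge e^{w^*}$. Thus $u(y)\le2R^{2N}Te^{-v}$ for every $y$. Jensen's
inequality for the probability vector $\mu/T$ now gives
\[
 \sum_y\frac{\mu(y)}T\big(v-w(y)\big)
 \le\log\sum_y\frac{u(y)\,e^{v}}T\le\log\big(2NR^{2N}\big)=O(\delta).
\]
Finally $w(\sigma(\tau))\ge w(Y(\tau))$, and $v\ge w^*-2n\delta$ because the
light nodes have total weight at most $2n\delta$.\qed

\section{Proof of Lemma \ref{lem:counters}: The Counters}\label{sec:counters}

In this section we write $A(\tau)$ and $B(\tau)$ for $A^i_j(\tau)$ and
$B^i_j(\tau)$. By \eqref{eq:sizes} and \eqref{eq:band}, all weights are at
most $e^{3m}$ up to time $T$.

\paragraph{The counter $B$.} By (P1), node $j$ attempts in all of the slots
$1,\dots,T-1$ with probability at most $(1-e^{-3m})^{T-1}\le1/2$. In that
case $B(T)\le B(0)+T$. Otherwise $B$ is reset, and $B(T)\le T$. So
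$\E[B(T)]\le B(0)/2+T$.

\paragraph{Updates of $A$ are frequent.} Suppose that $A(t)\ge3$ and
$t\le T-14$. For the slots $t+1,\dots,t+13$, prescribe a silent slot, three
solos of $i$, and one solo of $j$. By (P3) we have $W_i\ge\theta$ throughout.
The solos of $i$ ensure that $A^j_i\ge3$, so $W_j\ge\theta$ during the solo
of $j$. Each of the $13n$ prescribed actions thus has probability at least
$\min\{1/2,\,1-1/\theta,\,e^{-3m}\}=e^{-3m}$. Consequently, given the history
up to $t$, the counter $A$ is updated at time $t+14$ with probability at
least $e^{-39nm}$.

Put $D=14\lceil e^{40nm}\rceil$. Let $\cE$ be the event that $A$ is updated
in $(t,t+D]$ for every $t\le T-D$ with $A(t)\ge3$. Split each such interval
into blocks of length $14$ and take a union bound over $t$. This gives
$\Pr(\cE^c)\le T\exp(-e^m)$. Since $A(T)\le Z+T$, \eqref{eq:sizes} yields
\begin{equation}\label{eq:bad}
 \E\big[A(T)^2\mathbf{1}_{\cE^c}\big]\le(Z+T)^3\exp(-e^m)
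 \le\exp\big(3e^{\sqrt m+1}-e^m\big)\le1.
\end{equation}

\paragraph{Frequent updates push $A$ down.} For large $m$ we have $T\ge3D$
and
\[
 g(\sqrt T-1)\ge\exp\big((m^{1/3}-1)^4\big)\ge D.
\]
Assume $\cE$, and consider an update at a time in $[1,T]$, other than the
first one. Let $\alpha$ be the value of $A$ just before it. If
$\alpha\ge\sqrt T-1$, then $\alpha\ge3$, so the previous update took place at
most $D$ slots earlier. That update reset $B$. The present one therefore uses
a value $B<D\le g(\alpha)$, and goes down. So for every $\alpha$, the new
value is at most $\max\{\sqrt T,\alpha-1\}$.

The first update adds at most one. If $A(0)\le2$, it follows that
$A(T)\le\sqrt T$. If $A(0)\ge3$, then (P3), $\cE$ and $T\ge3D$ guarantee at
least three updates, and so $A(T)\le\max\{\sqrt T,A(0)-1\}$. In both cases
\[
 A(T)^2\le A(0)^2-A(0)+T\qquad\text{on }\cE.
\]
Together with \eqref{eq:bad}, this proves the lemma.\qed

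\section{Discussion}\label{sec:discussion}

The counters entered the drift estimate only as a disturbance to be bounded.
The proof therefore also covers the protocol in which they are left out. In
that protocol a node needs to know only its own queue size and whether some
neighbor has just attempted.

\begin{proposition}
Let $f:\Rp\to\Rp$ be nondecreasing and unbounded, with $f(0)=0$,
$f(x+y)\le f(x)+f(y)+1$, and $f(x)=o(\log x)$ as $x\to\infty$. Then rules
1--3 with $W_i(\tau)=\exp f(Q_i(\tau))$ form an optimal algorithm for every
graph $G$.
\end{proposition}

\begin{proof}
The state is now $(Q,a)$. Take $w_i=f(Q_i)$,
$T=\lceil e^{nw_{\max}}\rceil$ and $\delta=f(T+1)+1$. Then $T\ge e^{w^*}$,
and $\delta=o(w_{\max})$ as $w_{\max}\to\infty$. Both \eqref{eq:near}, with
$f$ in place of $\ell$, and \eqref{eq:band} hold. So Section~\ref{sec:queues}
applies with $F(q)=\int_0^qf$, and gives \eqref{eq:drift} for
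$L=\sum_iF(Q_i)$ outside a finite set. The state $(0,\emptyset)$ can be
reached from every state and has a loop. Theorem~\ref{thm:foster} finishes
the proof.
\end{proof}

The choice $f=\ell$ gives the weight $\max\{1,\log Q_i\}$. Every concave
increasing unbounded $f=o(\log x)$ with $f(0)=0$ is allowed as well. For this
slotted protocol, then, stability requires no floor on the weights, in line
with the remark in \cite{GS}. The constant in Lemma~\ref{lem:schedule} is
exponential in $n$, so the argument gives no useful bound on delay. In
particular, it does not tell whether learning shortens the queues.

\end{document}
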